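# Wright's Condition Cannot Be Approximated by Bounded Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motoki and Shinohara corrected Wright's definition of finite elasticity after finding a counterexample whose languages differ from Σ\* in at most one word. We show that the numerically bounded forms of the two definitions can be polynomially far apart. For every D and infinitely many n, there is a class C over n words that satisfies Wright's condition with an absolute bound and is nearly uncorrelated with every class 𝓑 of elasticity at most D. Precisely, almost every language of C has correlation at most n^(−Ω(1/D²)) with all members of 𝓑. Hence C can be learned with a constant number of mistakes from positive and negative data, yet for fixed D some language of C is not a Boolean combination of fewer than polynomially many members of 𝓑. The correlation bound extends to classes with a compression scheme of size D that keeps at most j negative examples; the bound in Wright's condition then depends only on j. The numerical bound D is essential: without it, every class over countably many words that satisfies Wright's condition with some bound is a Boolean combination of languages from a class of finite thickness.

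## 1. Preliminaries

Let X be a finite or countable set of *words*. A *language* is a subset of X, and a *class* is a set of languages. We write [m] for {1, …, m}.

**DEFINITION** Words $w_1,\dots,w_\ell$ and languages $L_1,\dots,L_\ell$ of a class form

- an *elastic sequence* if $w_i\notin L_i$ for all i, and $w_i\in L_{i'}$ whenever $i<i'$;
- a *ladder* if $w_i\in L_{i'}$ exactly when $i<i'$;
- a *co-matching* if $w_i\in L_{i'}$ exactly when $i\ne i'$.

The *elasticity* of the class is the supremum of the lengths of its elastic sequences.

Wright [19] proposed the absence of infinite ladders as a sufficient condition for inferability from positive data. Motoki and Shinohara [15] refuted this with the class consisting of Σ\* and all languages Σ\* − {w}, which contains an infinite co-matching. They proved that, for indexed families, the absence of infinite elastic sequences is sufficient. Shinohara [18] used finite elasticity to show that inference from positive data is far more powerful than had been thought. The finite configurations above are studied in [5], where elastic sequences are called semi-ladders.

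When the lengths are bounded, both conditions have an exact meaning for *on-line* learners, which predict the membership of each word and are then told the answer.

A class can be learned with a bounded number of mistakes if and only if its ladders have bounded length, and the number of mistakes can be bounded in terms of that length alone [10, 11]; see also [1]. So Wright's condition describes learning from positive and negative data.

The corrected condition describes learning from positive data. Let cl(T) be the intersection of all languages of the class that contain T, or X if there is none. The learner that predicts the closure of its positive examples never overgeneralizes, and the words on which it errs form an elastic sequence. Conversely, if the target is the last language of an elastic sequence, a learner that never overgeneralizes can be made to err on all its words but the last.

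The counterexample of [15] leaves the impression that the difference is slight. Its languages are approximated by Σ\* up to one word, and their complements have elasticity 2. There are also general ways of building learners from one-sided ones, such as nested differences [9] and majority votes [6]. This raises the following question about the power of positive data.

> Can every class with short ladders be assembled from, or at least weakly approximated by, a class of bounded elasticity?

The closest earlier work is in model theory. There a relation with bounded ladders is called *stable*, one with bounded elasticity an *equation*, and one with bounded co-matchings a *semi-equation* [4]. Hrushovski and Srour found a stable formula that is not a Boolean combination of equations, and further examples appear in [13, 16]. These results concern exact representation by finitely many equations definable in a given structure. They do not exclude approximations or classes chosen from outside the structure.

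Counting arguments as in [2] do apply to arbitrary classes. However, the hard classes they produce have ladders that grow with the complexity of the classes to be defeated.

We answer the question negatively, and we allow the approximating class some negative examples as well. The following is the sample compression of Littlestone and Warmuth [12], with the negative examples counted separately.

**DEFINITION** A *(j, D)-scheme* for a class 𝓑 is a map Φ from finite sequences of labelled words to languages, sending the empty sequence to ∅, with the following property. For every B ∈ 𝓑 and all finite sets P ⊆ B and N ⊆ X − B, there is a sequence τ such that

- τ has at most D words, taken from P with label + and from N with label −;
- at most j of them are taken from N;
- P ⊆ Φ(τ) and N ∩ Φ(τ) = ∅.

A scheme for 𝓑 is also a scheme for 𝓑 ∪ {∅}, and it restricts to every subset of X. Taking P ∪ N to be a given set of w words shows that

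$$\text{the languages of }\mathcal B\text{ induce at most }(2w+1)^D\text{ subsets of any set of }w\text{ words.}\tag{1}$$

**LEMMA 1** Let D ≥ 1.

(a) A class with no co-matching longer than D has a (0, D)-scheme. In particular, so does a class of elasticity at most D.

(b) A class has a (j, D)-scheme if some on-line learner for it makes fewer than D mistakes, at most j of them on negative examples.

*Proof.* If P is empty, take τ empty. Assume now that P is nonempty.

(a) Let τ list a minimal nonempty T ⊆ P with P ⊆ cl(T), and put Φ(τ) = cl(T). This set is contained in B. If |T| ≥ 2, minimality gives w ∉ cl(T − {w}) for each w ∈ T, so T is the set of words of a co-matching. Hence |T| ≤ D.

(b) Feed the learner words of P ∪ N on which it errs, until there is none. Let τ be one arbitrary word of P followed by these words. The map Φ discards the first word, runs the learner on the rest, and returns the set it then predicts. □

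The hypothesis of (a), for some D, is the condition for improper PAC learnability from positive examples [17]; see also [3]. The trade-off in (b) is studied in [8].

For finite X and ∅ ≠ L ≠ X, we measure the *correlation* of B with L by

$$\Delta(B,L)=\frac{|B\cap L|}{|L|}-\frac{|B-L|}{|X-L|}.$$

This is the advantage of B in telling a random positive example of L from a random negative one. In particular Δ(L, L) = 1.

**THEOREM 1** Let j ≥ 0 and D ≥ 1 be integers, let q ≥ 8D be a prime, and put $n=q^{338(2j+5)D^2}$. There are a set X of n words and languages $L_y\subseteq X$ (y ∈ Y), with |Y| ≤ n, that have the following properties.

(i) All $L_y$ have the same density ρ in X, and $0<\rho<n^{-1/(2j+5)}$.

(ii) The class $\{L_y\}$ has no ladder of length $12(j+4)^3$.

(iii) For every nonempty class 𝓑 over X with a (j, D)-scheme,
$$\frac1{|Y|}\sum_{y\in Y}\ \max_{B\in\mathcal B}|\Delta(B,L_y)|\ \le\ \frac{700D^2}{q}.$$

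The bound in (ii) depends on neither D nor n. For j = 0 there is no ladder of length 768, and the bound in (iii) is $\varepsilon=700D^2\,n^{-1/(1690D^2)}$. By Markov's inequality, all but a fraction √ε of the languages then have correlation at most √ε with every member of 𝓑.

## 2. The Counterexample

Fix j, D and q as in Theorem 1, and put

$$k=j+1,\qquad m=q^{13D},\qquad K=26D,\qquad Q=m^K=q^{K^2/2}.$$

Let F be the field with Q elements. The additive group F² has order $q^{K^2}$ and exponent q. We identify it with the group of K × K matrices over $\mathbb Z_q$.

We first choose a function whose level sets look random to every class satisfying (1). Split [m] into groups of size $q^6$. Call a 0–1 matrix E ⊆ [m] × [m] *simple* if, within each group of rows, its columns show at most $q^{7D}$ different patterns. The following count is a crude form of one in [2].

**LEMMA 2** There is a function $h:[m]^2\to\mathbb Z_q$ such that, for every simple E and every $c\in\mathbb Z_q$,

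$$\bigl|\,q\,|E\cap h^{-1}(c)|-|E|\,\bigr|\le m^2/q .$$

*Proof.* A group of rows is described by a list of $q^{7D}$ patterns, which takes $q^{7D+6}\le m$ bits, together with a choice from the list for each column. So the natural logarithm of the number of simple matrices is at most

$$\frac m{q^6}\,(m\ln2+7Dm\ln q)\le \frac{m^2}{q^4}.$$

Choose h uniformly at random. For fixed E and c, Hoeffding's inequality bounds the probability of failure by $2\exp(-2m^2/q^4)$. The total probability of failure is at most $2q\exp(-m^2/q^4)<1$. □

For $a,b\in[m]^K$, let H(a, b) ∈ F² be the matrix whose (r, s) entry is $h(a_r,b_s)$. The words and indexes are

$$x=(a,p,u)\in X=[m]^K\times(F^2)^k\times F^2,$$
$$y=(b,t,v)\in Y=[m]^K\times F^k\times F^2 .$$

Thus $|X|=Q^{2k+3}=n$ and $|Y|=Q^{k+3}$. To each pair we attach the vector

$$\delta(x,y)=u+v+\sum_{i=1}^k t_ip_i-H(a,b)\in F^2,$$

whose two coordinates we write as $\delta_1,\delta_2$. Given *slopes* σ(a, b) ∈ F, define

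$$x\in L_y\iff \delta_2(x,y)=\sigma(a,b)\,\delta_1(x,y)\ \text{ and }\ \delta_1(x,y)\neq0 .$$

So δ must lie on a prescribed line with its origin removed. The missing origin plays the role of the missing word in [15].

When everything except u is fixed, δ is a bijective function of u. Hence every $L_y$ has density $\rho=(Q-1)/Q^2<1/Q$, which proves (i).

We now choose the slopes. Put κ = 3k + 7.

**LEMMA 3** The slopes can be chosen so that no κ words with distinct components a all belong to κ languages $L_y$ with distinct components b.

*Proof.* Choose the slopes independently and uniformly. Since δ does not depend on the slopes, each membership $x\in L_y$ holds for at most one value of σ(a, b). For fixed words and indexes as in the statement, the κ² pairs (a, b) are distinct. So all the memberships hold with probability at most $Q^{-\kappa^2}$. There are at most $(|X||Y|)^\kappa=Q^{(\kappa-1)\kappa}$ choices of words and indexes. □

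Fix such slopes.

**LEMMA 4** The class $\{L_y\}$ has no ladder of length $12(j+4)^3$.

*Proof.* Put $f=\delta_2-\sigma(a,b)\delta_1$ and $g=\delta_1$, so that $x\in L_y$ if and only if f = 0 and g ≠ 0.

First consider a ladder $(x_i,L_{y_i})$ in which all words have the same a, or all indexes have the same b. If a is fixed, f is an affine function of the 2k + 2 coordinates of (p, u), with coefficients depending on y. Likewise g is an affine function of k + 1 of these coordinates. If b is fixed, f and g are affine functions of k + 2 and k + 1 coordinates of (t, v), with coefficients depending on x. In both cases the matrices $f(x_i,y_{i'})$ and $g(x_i,y_{i'})$ have ranks at most 2k + 3 and k + 2.

Call i *new* if row i of the matrix of f is not in the span of the earlier rows. There are at most 2k + 3 new positions, and the other positions form at most 2k + 4 runs of consecutive integers.

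Let I be one of these runs. Each row in I is a linear combination of rows that precede I. By the ladder property, those rows vanish in all columns of I. Hence f vanishes on I × I. Therefore, on I × I, the entry $g(x_i,y_{i'})$ is nonzero exactly when i < i′. This submatrix has rank |I| − 1, so |I| ≤ k + 3. The ladder therefore has length at most

$$\lambda=(2k+3)+(2k+4)(k+3)=2(k+2)(k+4)-1 .$$

Now suppose that an arbitrary ladder has length 2((κ − 1)λ + 1). By the bound just proved, the words in its first half have at least κ distinct components a. The indexes in its second half have at least κ distinct components b. All these words belong to all these languages, contradicting Lemma 3. Finally,

$$2((\kappa-1)\lambda+1)=6(k+2)\lambda+2\le12(k+3)^3=12(j+4)^3 .$$ □

This proves (ii).

## 3. The Correlation Bound

The next lemma says that a class using few negative examples cannot systematically leave out the hyperplanes of an affine space. It is the only place where the bound j on negative examples is used.

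Let $U=V=F^k\times F$ and fix c ∈ F. For y = (t, v) ∈ V put

$$N_y=\{(p,u)\in U: u+v+t\cdot p=c\}.$$

Let μ be the uniform measure on U, and let $\nu_y$ be the uniform measure on $N_y$.

**LEMMA 5** Let the languages $E_y\subseteq U$ (y ∈ V) belong to a class with a (j, D)-scheme Φ. Then, for uniformly random y,

$$\mathbb E\,\nu_y(E_y)\ \ge\ \mathbb E\,\mu(E_y)-4/q .$$

*Proof.* For a fixed word x, the event $x\in N_y$ has probability 1/Q. For two distinct words these events are independent if their components p differ, and disjoint otherwise. So for fixed G ⊆ U, the number $|G\cap N_y|$ has mean |G|/Q and variance at most $|G|/Q\le Q^k$. Since $|N_y|=Q^k$, this gives

$$\mathbb E\,(\nu_y(G)-\mu(G))^2\le Q^{-k}.\tag{2}$$

Put M = q³. Choose y, and then choose independently $x_1,\dots,x_M$ from μ and $z_1,\dots,z_M$ from $\nu_y$.

A *pattern* is a sequence of at most D of these 2M positions, at most j of its terms being z-positions. There are at most $(2M+1)^D\le q^{4D}$ patterns. For a pattern τ, let $G_\tau$ be the value of Φ on the corresponding words, with the x's labelled + and the z's labelled −.

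Apply the scheme to the x's that lie in $E_y$ and the z's that do not. It yields a pattern τ such that $G=G_\tau$ satisfies

$$\text{no }x_i\text{ lies in }E_y-G,\qquad\text{no }z_i\text{ lies in }G-E_y.\tag{3}$$

Fix any pattern, and condition on y and on the words occurring in the pattern. At least M − D independent words of each kind remain. Hence the probability that some pattern satisfies (3) while $\mu(E_y-G)>1/q$ or $\nu_y(G-E_y)>1/q$ is at most

$$2q^{4D}(1-1/q)^{M-D}\le 2\exp(q^2/4)\exp(1-q^2)\le 1/q .$$

Outside this event,

$$\nu_y(E_y)\ge\nu_y(G)-\frac1q\ge\mu(G)-Z-\frac1q\ge\mu(E_y)-Z-\frac2q,$$

where $Z=\max_\tau|\nu_y(G_\tau)-\mu(G_\tau)|$.

It remains to bound Z. A fixed pattern involves at most j of the z's. Suppose these were drawn from μ instead of $\nu_y$. Then $G_\tau$ would be independent of y, and (2) would apply. Drawing them from $\nu_y$ multiplies the probability of each outcome by at most $Q^j$. Therefore

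$$\mathbb E Z^2\le q^{4D}Q^{j-k}=q^{4D}/Q\le q^{-2},$$

so $\mathbb EZ\le1/q$. The total loss in expectation is at most 1/q + 1/q + 2/q. □

We return to the class of Section 2. Let 𝓑 have a (j, D)-scheme. Choose any $E_y\in\mathcal B\cup\{\emptyset\}$ for each y ∈ Y, and put $E=\{(x,y):x\in E_y\}$. We compare three uniform distributions:

- $\mu_0$, on all pairs (x, y);
- $\mu_1$, on the pairs with $\delta_2=\sigma(a,b)\delta_1$, that is, on the whole line;
- $\mu_2$, on the pairs with δ = 0.

We shall show that, up to small errors, $\mu_0(E)\le\mu_1(E)\le\mu_2(E)\le\mu_0(E)$. This is a quantitative counterpart of the cycles of types in [13].

**LEMMA 6** $\mu_1(E)\ge\mu_0(E)-4/q$ and $\mu_2(E)\ge\mu_1(E)-4/q$.

*Proof.* Fix a and b, which are uniformly distributed under all three measures. Give each z ∈ F² the coordinates $z'=z_1$ and $z''=z_2-\sigma(a,b)z_1$. Then

$$\delta'=u'+v'+t\cdot p'-H',\qquad \delta''=u''+v''+t\cdot p''-H'',$$

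where $p',p''\in F^k$, and H′, H″ are constants. The support of $\mu_1$ is given by δ″ = 0, and that of $\mu_2$ by δ′ = δ″ = 0.

For the first inequality, fix also p′, u′ and v′. The remaining words are parametrized by (p″, u″) ∈ U, and the remaining indexes by (t, v″) ∈ V. These rectangles partition the pairs. Within each of them, δ″ = 0 is the incidence relation of Lemma 5. Apply that lemma and average over the rectangles.

For the second inequality, fix p″ and u″ instead. Take all words with these values, parametrized by (p′, u′) ∈ U. Take all indexes with $v''=H''-u''-t\cdot p''$, parametrized by (t, v′) ∈ V. Every pair in this rectangle has δ″ = 0, and these rectangles partition the support of $\mu_1$. Within each of them, δ′ = 0 is the incidence relation of Lemma 5. Apply the lemma and average again. □

The next lemma closes the cycle. The support of $\mu_2$ is very sparse, but its K² defining equations can be removed one at a time.

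**LEMMA 7** $|\mu_2(E)-\mu_0(E)|\le K^2/q$.

*Proof.* Regard δ as a K × K matrix over $\mathbb Z_q$. For J ⊆ [K]², let $S_J$ be the set of pairs for which the entries of δ in J vanish, and let $\pi_J$ be the uniform measure on $S_J$. Since δ is a bijective function of u, we have $|S_J|=q^{-|J|}|X||Y|$. Also $\pi_\emptyset=\mu_0$ and $\pi_{[K]^2}=\mu_2$. It suffices to prove that

$$|\pi_{J\cup\{(r,s)\}}(E)-\pi_J(E)|\le1/q\qquad\text{for }(r,s)\notin J .\tag{4}$$

Fix p, t, and all coordinates of a and b except $\alpha=a_r$ and $\beta=b_s$. Then

$$H(a,b)=H^0+H^{\rm row}(\alpha)+H^{\rm col}(\beta)+h(\alpha,\beta)\,e_{rs}.$$

Here $e_{rs}$ is the matrix unit. The matrix $H^{\rm row}(\alpha)$ consists of the other entries of row r, and $H^{\rm col}(\beta)$ of the other entries of column s. The matrix $H^0$ consists of all remaining entries and is constant.

Fix also $\tilde u=u-H^{\rm row}(\alpha)$ and $\tilde v=v-H^{\rm col}(\beta)$. The word now depends only on α, and the index only on β. As the fixed data vary, we obtain a partition of X × Y into m × m rectangles. On each of them,

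$$\delta=\Bigl(\tilde u+\tilde v+\sum_i t_ip_i-H^0\Bigr)-h(\alpha,\beta)\,e_{rs},$$

and the expression in parentheses is constant.

Consequently $S_J$ is a union of these rectangles. On a rectangle R ⊆ $S_J$, the additional equation at (r, s) reads $h(\alpha,\beta)=c_R$ for a constant $c_R$.

Let $E_R$ be the restriction of E to R, viewed as a subset of [m]². It is simple by (1), because $2q^6+1\le q^7$. Now $\pi_J(E)$ is the average of $|E_R|/m^2$ over the rectangles R ⊆ $S_J$. Since $|S_{J\cup\{(r,s)\}}|=|S_J|/q$, the number $\pi_{J\cup\{(r,s)\}}(E)$ is the average of $q\,|E_R\cap h^{-1}(c_R)|/m^2$ over the same rectangles. Lemma 2 gives (4). □

*Proof of Theorem 1.* Only (iii) remains. Lemmas 6 and 7 give

$$-4/q\le\mu_1(E)-\mu_0(E)\le(K^2+4)/q .$$

Let $\mu_+$ be uniform on the pairs with $x\in L_y$, and let $\mu_-$ be uniform on the other pairs. The measure $\mu_+$ is obtained from $\mu_1$ by discarding a fraction 1/Q of its support. The measure $\mu_-$ is obtained from $\mu_0$ by discarding a fraction ρ < 1/Q. All $L_y$ have the same size, so

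$$\frac1{|Y|}\sum_y\Delta(E_y,L_y)=\mu_+(E)-\mu_-(E)\in\Bigl[-\frac6q,\ \frac{K^2+6}q\Bigr].$$

Apply this twice, with $E_y$ first maximizing and then minimizing $\Delta(\cdot,L_y)$ over 𝓑 ∪ {∅}. The maximum is nonnegative and the minimum is nonpositive, so their difference is at least $\max_B|\Delta(B,L_y)|$. The average of the difference is at most $(K^2+12)/q\le700D^2/q$. □

## 4. Combinations of Languages

We now answer the question of Section 1. Part (b) below is the usual discriminator argument [7].

**THEOREM 2** Let $\{L_y\}$ be the class of Theorem 1 for j = 0, and put ε = 700D²/q. Let 𝓑 be a nonempty class over X of elasticity at most D.

(a) If every $L_y$ is contained in some $B_y\in\mathcal B$, then the average density of the $B_y$ is at least 1 − ε, although every $L_y$ has density less than $n^{-1/5}$.

Moreover, some language $L=L_y$ has all of the following properties.

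(b) If L is the set of words lying in at least θ of r given sets, for an integer θ, and each of these sets is a member of 𝓑 or the complement of one, then r ≥ 1/ε.

(c) If L is a nested difference $B_1-(B_2-(\cdots-B_r))$ of members of 𝓑, then r ≥ 1/ε.

(d) Every Boolean combination G of r members of 𝓑 satisfies $|\Delta(G,L)|\le(r+1)^{D(D+1)}\varepsilon$. In particular, G = L requires $r+1\ge\varepsilon^{-1/(D(D+1))}$.

*Proof.* Let 𝓑\* consist of X and all intersections of members of 𝓑. It has elasticity at most D, because an intersection that misses a word can be replaced by one of its factors that misses the word. By Lemma 1, Theorem 1 applies to 𝓑\*.

For (a), the density of $B_y$ is at least $1-\Delta(B_y,L_y)$, and we average over y.

For the rest, choose L with |Δ(B, L)| ≤ ε for all B ∈ 𝓑\*. Note that Δ(·, L) is linear in indicator functions and vanishes on constants.

In (b), the number of sets containing a word has mean at least θ on L and at most θ − 1 outside L. The two means differ by at most rε.

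In (c), the indicator of L is the alternating sum of the indicators of $B_1\cap\dots\cap B_i$ for i = 1, …, r. Hence 1 = Δ(L, L) ≤ rε.

For (d), let 𝓘 consist of X and the intersections of the r given languages. A strictly descending chain with ℓ + 1 members in 𝓘, read from the bottom, gives an elastic sequence of length ℓ. So chains have at most D + 1 members. It follows that each member of 𝓘 is an intersection of at most D of the given languages, and $|\mathcal I|\le(r+1)^D$.

For I ∈ 𝓘, let I° be the set of words for which I is the least member of 𝓘 containing them. From $1_I=\sum_{I'\subseteq I}1_{I'^\circ}$ we obtain by induction

$$1_{I^\circ}=\sum_{I=I_0\supsetneq\dots\supsetneq I_\ell}(-1)^\ell\,1_{I_\ell}.$$

The language G is a disjoint union of sets I°. So its indicator is a signed sum of indicators of members of 𝓑\*, with at most one term for each nonempty chain. There are at most $|\mathcal I|^{D+1}$ such chains. □

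For fixed D, the lower bounds in (b), (c) and (d) are positive powers of n. Apart from the dependence of the exponent on D, no class of at most n languages is harder to assemble by votes or Boolean operations.

**PROPOSITION 3** Let D ≥ 3 be odd, and let C be any class of at most n languages over n words. There is a class of elasticity at most D such that every language of C is a union of $r=\lfloor n^{4/(D-1)}\rfloor+1$ of its members.

*Proof.* Partition each language into r pieces, assigning its words independently and uniformly at random. Put s = (D + 1)/2. An elastic sequence of pieces of length 2s gives s distinct words that lie in s distinct pieces. These pieces intersect, so they come from distinct languages. The probability that this occurs is at most $n^{2s}r^{-s(s-1)}<1$. □

Finally we show that "bounded elasticity" cannot be replaced by "finite elasticity". A class has *finite thickness* if each word lies in only finitely many of its languages. Such a class has no infinite elastic sequence.

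**PROPOSITION 4** Let C be a class over a countable set of words with no ladder of length s. There is a class of finite thickness such that every language of C is the symmetric difference of at most d + 1 of its members, where d depends only on s.

*Proof.* Number the words 1, 2, …. Take an on-line learner for C that makes at most d mistakes [10, 11], extended arbitrarily to all histories, and show it the words in order.

For a finite set S of words, let $L^S$ be the unique language on which the learner errs exactly at S. For S ≠ ∅, let $B^S$ be the symmetric difference of $L^S$ and $L^{S-\{\max S\}}$. It contains no word smaller than max S. So $L^\emptyset$ and the sets $B^S$ form a class of finite thickness.

Every language of C is $L^S$ for some S with |S| ≤ d. It is the symmetric difference of $L^\emptyset$ and the sets $B^T$, where T ranges over the nonempty initial segments of S. □

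## 5. Discussion

The correction in [15] is minor in one sense and substantial in another. If elastic sequences are only required to be finite, Proposition 4 recovers every class with bounded ladders by a Boolean combination, although not necessarily effectively. If their length is bounded, so that the learner has a mistake bound, Theorem 1 shows that even weak approximation can fail.

Theorem 1 also shows that no fixed allowance j of negative examples is enough to approximate all classes with bounded ladders, however large the bound D on the total number of examples may be. The ladder bound in the theorem must grow with j, since by Lemma 1(b) a class with bounded ladders has a (j, D)-scheme of its own for some j and D.

Two questions remain open. The functions h and σ were chosen at random, and we have no explicit construction. Also, the number of votes needed in the worst case lies between $n^{\Omega(1/D^2)}$, by Theorem 2, and $n^{O(1/D)}$, by Proposition 3. We do not know the correct exponent.
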